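# A Short Proof of the Partition and Posterior Laws of Normalized Infinitely Divisible Multinomial Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normalized infinitely divisible multinomial (NIDM) processes are finite-dimensional priors for Bayesian clustering. Lijoi, Prünster and Rigon (2024) determined their partition law, both as an integral and as a mixture of infinite-dimensional partition laws, and their posterior distribution. We give a short proof of these results in full generality, by marking the points of a Poisson process. With Poisson counts as marks, the coefficients of the integral formula become compound Poisson probabilities, and the two posterior components become the masses with zero and with positive count. With uniform colours as marks, the mixture formula reduces to counting. The argument needs neither Faà di Bruno's formula nor the distribution theory of infinite-dimensional normalized random measures, whose partition law it recovers as a corollary.

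**Keywords:** Bayesian nonparametrics; Compound Poisson distribution; Marking theorem; Random partitions.

## 1 Introduction

Normalizing independent random masses is a standard way of building discrete priors. The jumps of a completely random measure give the normalized random measures with independent increments (NRMIs) of Regazzini et al. (2003). In the homogeneous case their partition law is due to Pitman (2003), and their posterior is described in James et al. (2009). Finitely many infinitely divisible masses give the NIDM processes of Lijoi, Prünster and Rigon (2024), henceforth LPR, which extend the Dirichlet multinomial model.

The main result of LPR is the description of a sample from a NIDM process. Their Theorem 2 gives two formulas for the exchangeable partition probability function (EPPF), and its companion, Theorem 5, gives the posterior. We prove both, as Theorems 1 and 2 below, under the original assumptions.

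The published proof first writes the EPPF through higher derivatives of a Laplace transform. It expands these by a Faà di Bruno identity from Camerlenghi et al. (2019), and then recognizes each term by Pitman's formula for the EPPF of a NRMI. The posterior requires a second calculation, with a ratio of Laplace functionals, followed by a check that one of the resulting factors is a Laplace transform.

Two other routes are available for parts of the result. Argiento and De Iorio (2022) treat general iid weights with a density. Their EPPF is expressed through derivatives and their posterior through tilted densities, so the expansion is still needed to reach the statements of LPR. Alternatively, the mixture formula is a case of the coagulation of exchangeable partitions; see Pitman (1999), Camerlenghi et al. (2018) and especially Bassetti and Ladelli (2019, Proposition 3). Passing from there to the integral formula and to the posterior calls for the corresponding theorems on NRMIs.

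We avoid both the expansion and those theorems. After the usual gamma augmentation, observing the sample is equivalent to observing one Poisson count for each weight. An infinitely divisible weight is the sum of the points of a Poisson process, and its count can be generated point by point. Separating the points with zero count from the others gives the integral formula and the posterior together.

The devices involved are known. The gamma variable is that of James et al. (2009). Its reading in terms of mixed Poisson counts goes back to unpublished work of Pitman, described in James (2019, 2025). The separation of observed from unobserved jumps, and the resulting compound Poisson counts, appear in Zhou et al. (2017), James (2017) and Broderick et al. (2018). The formulation closest to our Lemma 1 is in James et al. (2025, Section 3). Huillet and Martínez (2013) study sampling from finitely many compound Poisson abundances. Our proof of the mixture formula is the coagulation argument cited above, specialized to uniform colours. The contribution of this note is to show that these devices, applied to one weight at a time, give the complete statements of LPR in about a page.

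Section 2 lists the textbook facts we use. Sections 3 and 4 state the results on the partition and on the posterior, and Section 5 compares the two proofs. All proofs are in the Appendix.

## 2 Discrete priors and Poisson processes

Fix $c>0$, a diffuse probability measure $P$ on a complete separable metric space $\Theta$, and a measurable $\rho\ge 0$ with
$$\int_0^\infty \min\{1,s\}\rho(s)\,\mathrm ds<\infty,\qquad \int_0^\infty\rho(s)\,\mathrm ds=\infty .$$
For $u>0$ and integers $q\ge1$, the quantities
$$\psi(u)=\int_0^\infty(1-\mathrm e^{-us})\rho(s)\,\mathrm ds,\qquad \tau_q(u)=\int_0^\infty s^q\mathrm e^{-us}\rho(s)\,\mathrm ds$$
are finite and positive. For $b>0$, write $J\sim\mathrm{ID}(b,\rho)$ if $\mathbb E(\mathrm e^{-uJ})=\mathrm e^{-b\psi(u)}$ for all $u>0$. In this case $0<J<\infty$ almost surely. We set $\rho_u(s)=\mathrm e^{-us}\rho(s)$ and $[n]=\{1,\dots,n\}$.

We use three standard properties of Poisson processes (Kingman, 1993, Chapters 2, 3 and 5).

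- **(P1) Sums.** The sum of the points of a Poisson process with mean measure $b\rho(s)\,\mathrm ds$ is $\mathrm{ID}(b,\rho)$.
- **(P2) Marking.** Give each point $s$ of a Poisson process with $\sigma$-finite mean measure $\nu$ a mark with law $K(s,\cdot)$, independently given the points. The marked points form a Poisson process with mean measure $\nu(\mathrm ds)K(s,\mathrm dy)$. Its restrictions to disjoint sets are independent Poisson processes.
- **(P3) Finite mass.** A Poisson process whose mean measure $\nu$ has total mass $M\in(0,\infty)$ consists of a $\mathrm{Poisson}(M)$ number of iid draws from $\nu/M$.

Let $s_1>s_2>\cdots$ be the points of a Poisson process with mean measure $c\rho(s)\,\mathrm ds$. The process $\mathrm{NRMI}(c,\rho;P)$ places the weights $s_t/\sum_{t'}s_{t'}$ at iid locations from $P$. Its EPPF $\Pi_\infty(n_1,\dots,n_k)$ is the probability that the ties among $n$ indices drawn from these weights form a prescribed partition of $[n]$ with block sizes $n_1,\dots,n_k$. It is symmetric in its arguments. We assume nothing about $\Pi_\infty$ beyond this definition.

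## 3 NIDM processes and their random partitions

### 3.1 Weights and Poisson counts

Fix an integer $H\ge1$ and put $a=c/H$.

**Definition 1.** Let $J_1,\dots,J_H\sim\mathrm{ID}(a,\rho)$ and $\tilde\theta_1,\dots,\tilde\theta_H\sim P$ be independent, and set
$$\tilde\mu_H=\sum_{h=1}^H J_h\delta_{\tilde\theta_h},\qquad T=\sum_{h=1}^H J_h .$$
Then $\tilde p_H=\tilde\mu_H/T$ is a $\mathrm{NIDM}(c,\rho;P)$ process.

We realize a sample $\boldsymbol\theta^{(n)}=(\theta_1,\dots,\theta_n)$ from $\tilde p_H$ as $\theta_i=\tilde\theta_{Z_i}$. Given the weights and locations, the labels $\boldsymbol Z=(Z_1,\dots,Z_n)$ are iid and equal $h$ with probability $J_h/T$. Since $P$ is diffuse, $\boldsymbol\theta^{(n)}$ and $\boldsymbol Z$ have the same ties almost surely. The EPPF of these ties is denoted by $\Pi_H$.

The formulas of LPR involve, for $m\ge1$,
$$\Delta_{m,H}(u)=\sum_{\ell=1}^m\frac{a^{\ell-1}}{\ell!}\sum_{\boldsymbol q}\binom{m}{q_1,\dots,q_\ell}\prod_{r=1}^{\ell}\tau_{q_r}(u),\tag{1}$$
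where $\boldsymbol q$ ranges over the $\ell$-tuples of positive integers with sum $m$. Put $\mathcal V_{m,H}=a\Delta_{m,H}$ and $\mathcal V_{0,H}=1$. Our only lemma concerns a single weight and gives (1) a probabilistic meaning.

**Lemma 1.** *For every $u>0$ there are nonnegative random variables $J^*$, $I$ and $N$ such that:*

1. *$J=J^*+I$ is $\mathrm{ID}(a,\rho)$, and $(N\mid J)\sim\mathrm{Poisson}(uJ)$;*
2. *$J^*$ is $\mathrm{ID}(a,\rho_u)$ and is independent of $(I,N)$;*
3. *for all $\lambda\ge0$ and all integers $m\ge0$,*
$$\mathbb E\big(\mathrm e^{-\lambda I}\mathbf 1_{\{N=m\}}\big)=\mathrm e^{-a\psi(u)}\,\frac{u^m}{m!}\,\mathcal V_{m,H}(u+\lambda).\tag{2}$$

**Remark 1.** LPR also describe $\mathcal V_{m,H}(u)$ as $(-1)^m\mathrm e^{a\psi(u)}\partial_u^m\mathrm e^{-a\psi(u)}$, which equals $\mathrm e^{a\psi(u)}\mathbb E(J^m\mathrm e^{-uJ})$. Part 1 and (2) at $\lambda=0$ show that the two descriptions agree, so the results below hold with either.

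### 3.2 Partition law and number of clusters

**Theorem 1** (LPR, Theorem 2). *Let $n_1,\dots,n_k$ be positive integers with sum $n$, and let $k\le H$. Then*
$$\Pi_H(n_1,\dots,n_k)=\frac{H!}{H^k(H-k)!}\,\frac{c^k}{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-c\psi(u)}\prod_{j=1}^k\Delta_{n_j,H}(u)\,\mathrm du,\tag{3}$$
*and also*
$$\Pi_H(n_1,\dots,n_k)=\frac{H!}{(H-k)!}\sum_{\boldsymbol\ell}\frac1{H^{\ell_1+\dots+\ell_k}}\sum_{\boldsymbol q_1,\dots,\boldsymbol q_k}\Pi_\infty(\boldsymbol q_1,\dots,\boldsymbol q_k)\prod_{j=1}^k\frac1{\ell_j!}\binom{n_j}{q_{j1},\dots,q_{j\ell_j}}.\tag{4}$$
*Here $\ell_j$ ranges over $[n_j]$, and $\boldsymbol q_j=(q_{j1},\dots,q_{j\ell_j})$ over the $\ell_j$-tuples of positive integers with sum $n_j$.*

We prove (3) and (4) independently of each other. Pitman's formula for $\Pi_\infty$, which LPR use to pass from one to the other, therefore becomes a consequence. So do their Theorems 3 and 4, which are parts (b) and (c) below. Let $K_{n,H}$ and $K_{n,\infty}$ be the numbers of blocks under $\Pi_H$ and $\Pi_\infty$, and let $\mathscr S(\ell,k)$ be the Stirling numbers of the second kind.

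**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(a) The EPPF of the NRMI is*
$$\Pi_\infty(n_1,\dots,n_k)=\frac{c^k}{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-c\psi(u)}\prod_{j=1}^k\tau_{n_j}(u)\,\mathrm du .$$

*(b) If $g_\infty$ is the probability density proportional to this integrand, then*
$$\frac{H!}{H^k(H-k)!}\le\frac{\Pi_H(n_1,\dots,n_k)}{\Pi_\infty(n_1,\dots,n_k)}\le\int_0^\infty\prod_{j=1}^k\frac{\Delta_{n_j,H}(u)}{\tau_{n_j}(u)}\,g_\infty(u)\,\mathrm du .$$

*(c) The number of clusters satisfies*
$$\mathbb P(K_{n,H}=k)=\frac{H!}{(H-k)!}\sum_{\ell=k}^n\frac{\mathscr S(\ell,k)}{H^\ell}\,\mathbb P(K_{n,\infty}=\ell),$$
$$\mathbb E(K_{n,H})=H-H\,\mathbb E\big[(1-J_H/T)^n\big]=H-H\,\mathbb E\big[(1-1/H)^{K_{n,\infty}}\big].$$

## 4 Posterior characterization

Given the weights, locations and labels, let $U$ be a gamma variable with shape $n$ and rate $T$. Denote by $\theta_1^*,\dots,\theta_k^*$ the distinct values in $\boldsymbol\theta^{(n)}$, in order of appearance, and by $n_1,\dots,n_k$ their frequencies.

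**Theorem 2** (LPR, Theorem 5). *Given $\boldsymbol\theta^{(n)}$, the variable $U$ has density*
$$g_H(u)\propto u^{n-1}\mathrm e^{-c\psi(u)}\prod_{j=1}^k\Delta_{n_j,H}(u).$$
*Given $\boldsymbol\theta^{(n)}$ and $U=u$, the measure $\tilde\mu_H$ has the law of*
$$\sum_{j=1}^k(J_j^*+I_j)\,\delta_{\theta_j^*}+\sum_{j=k+1}^HJ_j^*\,\delta_{\bar\theta_j}.\tag{5}$$
*All the variables $J_j^*$, $I_j$ and $\bar\theta_j$ are independent, with $J_j^*\sim\mathrm{ID}(c/H,\rho_u)$, $\bar\theta_j\sim P$, $I_j\ge0$ and*
$$\mathbb E(\mathrm e^{-\lambda I_j})=\frac{\Delta_{n_j,H}(u+\lambda)}{\Delta_{n_j,H}(u)},\qquad\lambda\ge0.$$

Normalizing (5) gives the posterior of $\tilde p_H$. We also record the urn scheme.

**Corollary 2** (LPR, Corollary 2). *Given $\boldsymbol\theta^{(n)}$, the law of $\theta_{n+1}$ is $w_0P+\sum_{j=1}^kw_j\delta_{\theta_j^*}$, where*
$$w_0=\Big(1-\frac kH\Big)\frac cn\int_0^\infty u\,\Delta_{1,H}(u)\,g_H(u)\,\mathrm du,\qquad w_j=\frac1n\int_0^\infty u\,\frac{\Delta_{n_j+1,H}(u)}{\Delta_{n_j,H}(u)}\,g_H(u)\,\mathrm du .$$

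The proof constructs $I_j$ as a sum of finitely many Poisson points, carrying positive counts that add up to $n_j$. Given the counts, these points are independent, and one with count $q$ has density proportional to $s^q\mathrm e^{-us}\rho(s)$. Special cases can be read directly from this description.

**Example 1** (Generalized gamma and Dirichlet weights). Take $\rho(s)=s^{-1-\sigma}\mathrm e^{-\kappa s}/\Gamma(1-\sigma)$, with $0\le\sigma<1$ and $\kappa\ge0$ not both zero. A point with count $q$ is $\mathrm{Gamma}(q-\sigma,\kappa+u)$. If $I_j$ consists of $\ell$ points, it is therefore $\mathrm{Gamma}(n_j-\ell\sigma,\kappa+u)$, which explains the gamma mixture in equation (15) of LPR. For $\sigma=0$ the number $\ell$ is irrelevant and $J_j^*+I_j\sim\mathrm{Gamma}(c/H+n_j,\kappa+u)$. This is the conjugate Dirichlet update.

## 5 Discussion

The gamma integral and the treatment of the unobserved locations are common to the proof of LPR and to ours. The other steps compare as follows.

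| Part of the result | Proof in LPR | Proof here |
|---|---|---|
| Integral formula (3), with coefficients (1) | Higher derivatives and a cited Faà di Bruno expansion | Equation (2) at $\lambda=0$ |
| Mixture formula (4) | The expansion and the known formula for $\Pi_\infty$ | Counting colourings |
| Posterior (5) | A further calculation with Laplace functionals | Bayes' rule for the likelihood already used for (3) |
| Existence of $I_j$ | A separate check, again through the expansion | Holds by construction |

If one wants only (3), with the coefficients left as unexpanded derivatives, the original calculation is already brief. The saving lies in the rest of the two theorems, which come from one lemma and one counting argument. The Poisson process we work with is not an additional object, since it is the one that defines $\Pi_\infty$ in the statement of Theorem 1.

## References

Argiento, R. and M. De Iorio (2022). Is infinity that far? A Bayesian nonparametric perspective of finite mixture models. *Annals of Statistics 50*, 2641–2663.

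Bassetti, F. and L. Ladelli (2019). Clustering structure for species sampling sequences with general base measure. *arXiv:1908.10727*.

Broderick, T., A. C. Wilson, and M. I. Jordan (2018). Posteriors, conjugacy, and exponential families for completely random measures. *Bernoulli 24*, 3181–3221.

Camerlenghi, F., A. Lijoi, P. Orbanz, and I. Prünster (2019). Distribution theory for hierarchical processes. *Annals of Statistics 47*, 67–92.

Camerlenghi, F., A. Lijoi, and I. Prünster (2018). Bayesian nonparametric inference beyond the Gibbs-type framework. *Scandinavian Journal of Statistics 45*, 1062–1091.

Huillet, T. and S. Martínez (2013). Occupancy distributions arising in sampling from Gibbs-Poisson abundance models. *arXiv:1307.3000*.

James, L. F. (2017). Bayesian Poisson calculus for latent feature modeling via generalized Indian buffet process priors. *Annals of Statistics 45*, 2016–2045.

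James, L. F. (2019). Stick-breaking Pitman-Yor processes given the species sampling size. *arXiv:1908.07186*.

James, L. F. (2025). Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. *arXiv:2508.18668*.

James, L. F., J. Lee, and A. Pandey (2025). Poisson hierarchical Indian buffet processes, with indications for microbiome species sampling models. *arXiv:2502.01919*.

James, L. F., A. Lijoi, and I. Prünster (2009). Posterior analysis for normalized random measures with independent increments. *Scandinavian Journal of Statistics 36*, 76–97.

Kingman, J. F. C. (1993). *Poisson Processes*. Oxford University Press.

Lijoi, A., I. Prünster, and T. Rigon (2024). Finite-dimensional discrete random structures and Bayesian clustering. *Journal of the American Statistical Association 119*, 929–941.

Pitman, J. (1996). Some developments of the Blackwell-MacQueen urn scheme. In *Statistics, Probability and Game Theory*, pp. 245–267. Institute of Mathematical Statistics.

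Pitman, J. (1999). Coalescents with multiple collisions. *Annals of Probability 27*, 1870–1902.

Pitman, J. (2003). Poisson-Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed*, pp. 1–34. Institute of Mathematical Statistics.

Regazzini, E., A. Lijoi, and I. Prünster (2003). Distributional results for means of normalized random measures with independent increments. *Annals of Statistics 31*, 560–585.

Zhou, M., S. Favaro, and S. G. Walker (2017). Frequency of frequencies distributions and size-dependent exchangeable random partitions. *Journal of the American Statistical Association 112*, 1623–1635.

# APPENDIX

## A Proofs

### A.1 Proof of Lemma 1

Take a Poisson process with mean measure $a\rho(s)\,\mathrm ds$ and mark each point $s$ with a $\mathrm{Poisson}(us)$ count. Let $J^*$ be the sum of the points with count zero, $I$ the sum of the other points, and $N$ the total count.

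By (P1), $J=J^*+I$ is $\mathrm{ID}(a,\rho)$. Given the points, $N$ is a sum of independent Poisson variables whose means add up to $uJ$. This proves part 1.

By (P2), the points with count zero form a Poisson process with mean measure $a\mathrm e^{-us}\rho(s)\,\mathrm ds$, independent of the other marked points. With (P1), this proves part 2.

The other marked points $(s,q)$ have mean measure $a\,\mathrm e^{-us}(us)^q\rho(s)\,\mathrm ds/q!$ for $q\ge1$, whose total mass is $a\psi(u)<\infty$. Use (P3) and sum over their number $\ell$ and their counts $\boldsymbol q$. For $m\ge1$ this gives
$$\mathbb E\big(\mathrm e^{-\lambda I}\mathbf 1_{\{N=m\}}\big)=\sum_{\ell=1}^m\frac{\mathrm e^{-a\psi(u)}}{\ell!}\sum_{\boldsymbol q}\prod_{r=1}^\ell\frac{a\,u^{q_r}\,\tau_{q_r}(u+\lambda)}{q_r!},$$
which is (2) by the definition (1). Finally, $N=0$ means that there are no such points. This event has probability $\mathrm e^{-a\psi(u)}$ and forces $I=0$, so (2) also holds for $m=0$. ∎

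### A.2 Proof of Theorem 1

*Formula (3).* Let $U$ be as in Section 4. Fix $\boldsymbol z\in[H]^n$, and let $m_h$ be the number of its entries equal to $h$. Given the weights, the density of $(\boldsymbol Z,U)$ at $(\boldsymbol z,u)$ is
$$\frac{T^nu^{n-1}\mathrm e^{-uT}}{\Gamma(n)}\prod_{h=1}^H\Big(\frac{J_h}{T}\Big)^{m_h}=\frac{\prod_h m_h!}{u\,\Gamma(n)}\prod_{h=1}^H\frac{(uJ_h)^{m_h}\mathrm e^{-uJ_h}}{m_h!}.\tag{6}$$
The factors in the last product are independent, and by part 1 of Lemma 1 the $h$th has mean $\mathbb P(N=m_h)$. Hence, by (2) at $\lambda=0$, the unconditional density of $(\boldsymbol Z,U)$ is
$$\frac{u^{n-1}}{\Gamma(n)}\,\mathrm e^{-c\psi(u)}\prod_{h=1}^H\mathcal V_{m_h,H}(u).\tag{7}$$
Let $\mathcal C=\{C_1,\dots,C_k\}$ be a partition of $[n]$ with block sizes $n_1,\dots,n_k$. Exactly $H!/(H-k)!$ vectors $\boldsymbol z$ have ties $\mathcal C$, and for each of them the product in (7) equals $(c/H)^k\prod_j\Delta_{n_j,H}(u)$. Summing over these vectors and integrating over $u$ gives (3).

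*Formula (4).* Give the points $s_t$ of Section 2 iid uniform colours $\gamma_t\in[H]$, independent of the points. By (P2) and (P1), the total masses of the $H$ colours are iid $\mathrm{ID}(a,\rho)$, so we may take them as $J_1,\dots,J_H$. Given the points and colours, draw iid indices $\xi_1,\dots,\xi_n$ with probabilities $s_t/T$. Their colours $\gamma_{\xi_i}$ are conditionally iid with probabilities $J_h/T$, so we may take $Z_i=\gamma_{\xi_i}$.

The ties among the indices form a partition $\mathcal B$ with EPPF $\Pi_\infty$. The indices are independent of $(\gamma_t)_{t\ge1}$, so given $\mathcal B$ all $H^{|\mathcal B|}$ colourings of its $|\mathcal B|$ blocks are equally likely. The ties of $\boldsymbol Z$ equal $\mathcal C$ exactly when $\mathcal B$ refines $\mathcal C$, the blocks inside each $C_j$ share one colour, and these $k$ colours are distinct. For each refinement there are $H!/(H-k)!$ such colourings. Thus
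$$\Pi_H(n_1,\dots,n_k)=\frac{H!}{(H-k)!}\sum_{\mathcal B\text{ refines }\mathcal C}\frac{\Pi_\infty(\mathcal B)}{H^{|\mathcal B|}},\tag{8}$$
where $\Pi_\infty(\mathcal B)$ denotes $\Pi_\infty$ evaluated at the block sizes of $\mathcal B$.

A refinement of $\mathcal C$ is a choice of a partition of each $C_j$. A partition of $C_j$ into $\ell_j$ blocks can be ordered in $\ell_j!$ ways, and $\binom{n_j}{q_{j1},\dots,q_{j\ell_j}}$ ordered partitions of $C_j$ have sizes $\boldsymbol q_j$. Grouping the terms of (8) by sizes gives (4). ∎

### A.3 Proof of Theorem 2

As a function of the weights, (6) is proportional to the likelihood of independent $\mathrm{Poisson}(uJ_h)$ observations $m_1,\dots,m_H$. By Bayes' rule and part 1 of Lemma 1, given $(\boldsymbol Z,U)=(\boldsymbol z,u)$ the weights are independent, and $J_h$ has the law of $J^*+I$ given $N=m_h$. By part 2, this conditioning leaves $J^*$ distributed as $\mathrm{ID}(a,\rho_u)$ and independent of $I$. By (2),
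$$\mathbb E(\mathrm e^{-\lambda I}\mid N=m_h)=\frac{\mathcal V_{m_h,H}(u+\lambda)}{\mathcal V_{m_h,H}(u)}.$$
This is the stated transform of $I_j$ if $m_h=n_j$, and it says that $I=0$ if $m_h=0$.

The locations are independent of $(J_1,\dots,J_H,\boldsymbol Z,U)$. Conditioning also on $\boldsymbol\theta^{(n)}$ therefore fixes the $k$ occupied locations and changes nothing else. Listing the occupied labels first, in order of appearance, shows that (5) is the law of $\tilde\mu_H$ given $(\boldsymbol Z,\boldsymbol\theta^{(n)},U)$. Likewise, (7) shows that $g_H$ is the density of $U$ given $(\boldsymbol Z,\boldsymbol\theta^{(n)})$. Both laws depend on $\boldsymbol Z$ only through its ties, which $\boldsymbol\theta^{(n)}$ determines. Hence $\boldsymbol Z$ can be dropped from the conditioning. ∎

### A.4 Proofs of Corollaries 1 and 2

In (8), the refinement $\mathcal B=\mathcal C$ has $k$ blocks and every other refinement has more. Keeping only this term gives the lower bound in (b), and letting $H\to\infty$ gives $\Pi_H\to\Pi_\infty$. By (1), $\Delta_{m,H}$ decreases to $\tau_m$ as $H\to\infty$, and the integral in (3) is finite at $H=k$. Dominated convergence then gives (a). Dividing (3) by (a) and using $H!/(H-k)!\le H^k$ gives the upper bound in (b).

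For (c), use the construction in A.2. Of the $H^\ell$ colourings of $\ell$ blocks, exactly $\mathscr S(\ell,k)H!/(H-k)!$ use $k$ colours, which gives the law of $K_{n,H}$. By symmetry, $\mathbb E(K_{n,H})=H-H\,\mathbb P(Z_i\ne H\text{ for all }i)$. Conditioning on the weights gives the first expression for the mean, and conditioning on $\mathcal B$ gives the second.

Finally, the predictive weights of a species sampling model are ratios of its EPPF (Pitman, 1996):
$$w_0=\frac{\Pi_H(n_1,\dots,n_k,1)}{\Pi_H(n_1,\dots,n_k)},\qquad w_j=\frac{\Pi_H(n_1,\dots,n_j+1,\dots,n_k)}{\Pi_H(n_1,\dots,n_k)}.$$
Substituting (3), and noting that $w_0=0$ when $k=H$, proves Corollary 2. ∎
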